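\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\ve}{\varepsilon}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{The accuracy of inference on heavy tails from aggregated data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ independent positive random variables with tail index $\alpha>2$, tail constant $c$ and variance $\sigma^2$ are recorded only through sums of $m$ consecutive terms. We find the exact asymptotic minimax risk of estimating the tail index, the tail constant and extreme quantiles over a non-parametric class with second-order parameter $b$. The sums turn out to be as informative as the individual observations exceeding $T=\sigma\sqrt{(\alpha-2)m\ln m}$. Aggregation therefore costs nothing, not even a constant factor, while $m\ln m\ll n^{2/(\alpha(1+2b))}$. For larger $m$ the problem becomes regular, with Fisher information $k=ncT^{-\alpha}$. When $k$ has a finite limit, the total variation distance between the data and the nearest model with bounded summands is asymptotically $1-e^{-k}$. The results identify the information functional proposed by Novak (\emph{Bernoulli} \textbf{20} (2014) 979--989) across levels of aggregation and show that the corresponding bound is attained.
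\end{abstract}

\section{Introduction}

Heavy-tailed quantities are often recorded as totals: claims over a year, traffic over an hour, rainfall over a day. If the summands have finite variance, the totals are nearly normal, and their tails look lighter as the period of summation grows (see \cite{AGN} for rainfall). Yet a sum has the same tail index as its terms. We ask how much information on the tail the totals retain.

Let $\bar F(x)=\p(X>x)$. The usual non-parametric assumption is
\begin{equation}\label{hall}
\bar F(x)=c_Fx^{-\alpha_F}\bigl(1+O(x^{-b\alpha_F})\bigr)\qquad(x\to\infty),
\end{equation}
where $\alpha_F$ is the tail index, $c_F$ is the tail constant and $b>0$. Put $r=b/(1+2b)$.

For a sample of $n$ individual observations, Hall and Welsh \cite{HW} proved that the best rate of estimating $\alpha_F$ is $n^{-r}$. Drees \cite{Dr} showed, under conditions on the density, that the local experiments converge to a white noise model, and deduced upper and lower bounds to the minimax risk. The cost of not knowing $b$ was studied in \cite{BT,CK}.

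Novak \cite{No} gave non-asymptotic lower bounds for the tail index, the tail constant and extreme quantiles. In his bounds the relative error of a tail index estimator is weighted by $g_F=\alpha_F^{r/b}c_F^r$. He called this weight the information functional and proposed that an estimator be judged by its maximal weighted risk, as is done with Fisher information in regular models. His paper does not determine whether such a bound can be attained. It also notes that financial data look heavy-tailed at high frequencies and light-tailed at low ones, but the frequency does not enter its bounds.

The results above cannot simply be applied to the totals. Summation creates new remainder terms in (\ref{hall}) (cf.\ \cite{GPV}), and the usual estimators suffer from the resulting bias. This is one reason why data of the highest available frequency are recommended \cite{DMPV}. It leaves open whether the information is lost or is merely missed by those estimators.

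The closest work on that question concerns other models. Duval and Hoffmann \cite{DH} follow the Fisher information of a parametric compound Poisson process across time scales. For a L\'evy process with a Brownian part observed at high frequency, A\"it-Sahalia and Jacod \cite{AJ} compute Fisher information for the index of the small jumps in a parametric submodel. Mies \cite{Mi} estimates that index by means of smooth moment functions that vanish near the origin, a device we also use. There the index is less than 2 and the Gaussian component is part of the model. Here the index exceeds 2 and the nearly Gaussian component is generated by the unknown distribution itself.

We show that sums of $m$ terms are as informative about the tail as the individual observations above the level
\begin{equation}\label{TF}
T_F=\sigma_F\sqrt{(\alpha_F-2)\,m\ln m},
\end{equation}
where $\sigma_F^2$ is the variance. This is the classical point at which the normal approximation to the tail of a sum gives way to the approximation by one large summand \cite{Na}. We prove that local changes of the distribution below $T_F$ cannot be seen in the sums, provided a few moments are kept fixed. We also prove that smooth statistics of the unobserved summands above $T_F$ can be recovered from the sums, with an error negligible compared with their own standard deviation. Together these facts give the information functional and the exact value of the weighted minimax risk. They also determine the level of aggregation at which the data become indistinguishable from light-tailed data.

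\section{Results}

Fix $b>0$, $A>0$ and a rectangle $\Theta=[\alpha_-,\alpha_+]\times[c_-,c_+]$ with $2<\alpha_-<\alpha_+$ and $0<c_-<c_+$. Let $\cH$ be the class of distributions $F$ on $(0,\infty)$ such that $(\alpha_F,c_F)\in\Theta$ and
\begin{equation}\label{class}
\bigl|c_F^{-1}x^{\alpha_F}\bar F(x)-1\bigr|\le Ax^{-b\alpha_F}\qquad(x\ge c_F^{1/\alpha_F}).
\end{equation}
As in \cite{No}, no density is assumed. The mean $\mu_F$ and the variance $\sigma^2_F$ are unknown; both are bounded away from $0$ and $\infty$ on $\cH$.

Let $X_1,\dots,X_n$ be independent with distribution $F$, where $n=Nm$. We observe only
\[
S_j=X_{(j-1)m+1}+\dots+X_{jm}\qquad(1\le j\le N).
\]
An estimator is a possibly randomised function of $S_1,\dots,S_N$. Limits are taken as $n\to\infty$, and $m\ge1$ may depend on $n$. Set
\begin{equation}\label{info}
k_F=nc_FT_F^{-\alpha_F},\qquad k_F^*=A^{-2/(1+2b)}(nc_F)^{2r},\qquad I_F=k_F\wedge k_F^*,
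\end{equation}
with $k_F=\infty$ if $m=1$. Thus $k_F$ is asymptotically the expected number of summands above $T_F$, while $k_F^*$ is the number of exceedances at which bias and variance balance for individual observations. We assume that
\begin{equation}\label{regime}
k_F/\ln^2n\to\infty,\qquad k_F/k_F^*\to\lambda\in[0,\infty].
\end{equation}

Let $x_F=\inf\{x:\bar F(x)\le q_n\}$ be the upper quantile of level $q_n$. The symbol $\Delta_F$ stands for any one of the three normalised errors
\begin{equation}\label{errors}
\sqrt{I_F}\,\Bigl(\frac{\hat\alpha}{\alpha_F}-1\Bigr),\qquad
\sqrt{I_F}\,\frac{\ln(\hat c/c_F)}{\ln(n/I_F)},\qquad
\sqrt{I_F}\,\frac{\alpha_F\ln(\hat x/x_F)}{\ln(nq_n/I_F)}.
\end{equation}
In the third case we add the condition $nq_n/I_F\to0$ to (\ref{regime}). The loss function $\ell:\R\to[0,1]$ is even, continuous and non-decreasing on $[0,\infty)$.

The limiting risk is that of a Gaussian problem. Let $W$ be a Wiener process, and suppose that one observes the locally integrable function
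\begin{equation}\label{gauss}
V(u)=D(u)+sW(u)\quad(0<u<\Lambda),\qquad D(u)=u(\eta+t\ln u)+\rho(u).
\end{equation}
The numbers $t,\eta$ and the Borel function $\rho$ are unknown, and $|\rho(u)|\le Bu^{1+b}$. Put
\[
R(\Lambda,B,s)=\lim_{M\to\infty}\,\inf_{\hat t}\,\sup_{|t|,|\eta|\le M,\ \rho}\E\,\ell(\hat t-t),
\qquad R_\lambda=R\bigl(\lambda\vee1,(\lambda\wedge1)^{b+1/2},1\bigr).
\]
For $\Lambda=\infty$ this is the model of Drees \cite{Dr}, apart from the form of the constraint on $\rho$.

The first theorem gives a lower bound on the neighbourhoods
\[
\cH_n(F,\ve)=\{G\in\cH:\ \tv(F,G)+|\alpha_G-\alpha_F|\ln n+|c_G-c_F|\le\ve\},
\]
and the second shows that the bound is attained.

\begin{theorem}\label{lower}
Let $F\in\cH$ obey (\ref{regime}), with $(\alpha_F,c_F)$ in the interior of $\Theta$. For every $\ve>0$ and every sequence of estimators,
\[
\liminf_{n\to\infty}\ \sup_{G\in\cH_n(F,\ve)}\E_G\,\ell(\Delta_G)\ge R_\lambda .
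\]
\end{theorem}

\begin{theorem}\label{upper}
Suppose that (\ref{regime}) holds uniformly over classes $\cH_n\subset\cH$. Then there are estimators such that
\[
\limsup_{n\to\infty}\ \sup_{F\in\cH_n}\E_F\,\ell(\Delta_F)\le R_\lambda .
\]
\end{theorem}

If $\ve_n\to0$ slowly enough, both theorems apply to $\cH_n(F,\ve_n)$, and the minimax risk over this class converges to $R_\lambda$. The limit depends on $F$ only through $\lambda$. In this sense $\sqrt{I_F}$ is the information functional of the problem.

The functions $1$ and $1+\ln u$ are orthonormal in $L^2(0,1)$. Hence
\[
R_0=\E\,\ell(\zeta),\qquad\zeta\sim N(0,1).
\]
So when $\ln^2n\ll k_F\ll n^{2r}$ the non-parametric problem is regular, and the efficient Fisher information for $\ln\alpha_F$ is
\[
k_F=nc_F\bigl((\alpha_F-2)\,\sigma_F^2\,m\ln m\bigr)^{-\alpha_F/2}.
\]
It involves neither $A$ nor $b$.

The limit is non-degenerate for every $\lambda$. The estimator $V(1)-\int_0^1V(u)\,du/u$ shows that $R_\lambda\le\E\ell(|\zeta|+2)$. If $\lambda\le1$, then $R_\lambda\ge R_0$. If $\lambda>1$, the submodel $D(u)=tu\ln u\,\ind\{u<1\}$ shows that $R_\lambda$ is at least the minimax risk for the mean $t$ of $N(t,1)$ under $|t|\le eb$.

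\begin{corollary}\label{free}
If $m\ln m=o\bigl(n^{2/(\alpha_+(1+2b))}\bigr)$, then
\[
\lim_{n\to\infty}\,\inf_{\hat\alpha}\,\sup_{F\in\cH}\E_F\,\ell\bigl(A^{-r/b}c_F^rn^r(\hat\alpha/\alpha_F-1)\bigr)=R_\infty .
\]
\end{corollary}

The case $m=1$ is included. The number of recorded values may thus be reduced by a power of $n$ without changing the asymptotic minimax risk. The weight $A^{-r/b}c_F^r$ also explains Novak's $g_F$: the alternatives in \cite{No} have $A$ of order $1/\alpha$, which produces his factor $\alpha^{r/b}$.

Theorem \ref{upper} rests on the following construction. A \emph{test function} is a smooth function $\psi$ on $\R$ such that $\psi(0)=0$ and $\psi'$ has compact support. It is a \emph{tail test function} if it vanishes on $(-\infty,1]$. Given a threshold $T$, put $g(y)=\psi(y)/y$, $\bar S=N^{-1}\sum_jS_j$ and
\begin{equation}\label{K}
K\psi(y)=\frac1N\sum_{j=1}^N\Bigl(y-\frac{S_j}{mT}\Bigr)\,g\Bigl(y+\frac{S_j-\bar S}{T}\Bigr).
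\end{equation}
If $X\sim F$ is independent of $S_1$, then by exchangeability
\begin{equation}\label{exch}
\E\,(mX-S_1)f(X+S_1)=0
\end{equation}
for every bounded $f$. This is the identity behind De Pril's recursion \cite{DP}. It suggests the estimating equation $\int K\psi(x/T)\,dF(x)\approx0$, which is linear in $F$.

Fix an integer $p>\alpha_+(1+b)$. For $1\le l<p$ let $e_l$ be a compactly supported test function equal to $y^l/l!$ near $0$. For a smooth function $h$ with bounded derivatives put $h^\circ=h-h(0)-\sum_{l=1}^{p-1}h^{(l)}(0)e_l$. For $\theta=(\alpha,\kappa,d_1,\dots,d_{p-1})\in[\alpha_-,\alpha_+]\times\R^p$ set
\[
\Pi_\theta h=nh(0)+\sum_{l=1}^{p-1}d_lh^{(l)}(0)+\kappa\int_0^\infty h^\circ(y)\,\alpha y^{-\alpha-1}dy .
\]
This is a finite-dimensional substitute for $n\E h(X/T)$. Take a non-zero tail test function $\psi_1\ge0$, and put $\psi_2(y)=\psi_1(y/2)$ and $\hat\tau=(1+\#\{j:S_j-\bar S>T\})/N$. Let $\hat\theta=(\hat\alpha,\hat\kappa,\hat d_1,\dots,\hat d_{p-1})$ be a measurable choice that minimises
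\[
\Gamma(\theta)=\sum_{i=1}^2|\Pi_\theta K\psi_i|+\hat\tau^{1/2}\sum_{l=1}^{p-1}|\Pi_\theta Ke_l|
\]
to within $1$. Finally, put $\hat\Sigma(\psi)=\Pi_{\hat\theta}(\psi-K\psi)$.

\begin{theorem}\label{recover}
Let $F\in\cH$ and the non-random threshold $T$ depend on $n$. Suppose that $T\ge(1+\ve)T_F$ for a fixed $\ve>0$, and that $k:=nT^{-\alpha_F}$ obeys $k\to\infty$, $k=O(n^{2r})$. Then
\begin{equation}\label{pilot}
\hat\alpha-\alpha_F=O_P(k^{-1/2}),\qquad\hat\kappa/(c_Fk)-1=O_P(k^{-1/2}),
\end{equation}
and for every tail test function $\psi$
\begin{equation}\label{rec}
\hat\Sigma(\psi)=\sum_{i=1}^n\psi(X_i/T)+o_P(\sqrt k).
\end{equation}
Here $\psi$ may depend on $n$, provided that each of its derivatives and the support of $\psi'$ stay bounded.
\end{theorem}

The sum in (\ref{rec}) is unobserved and has standard deviation of order $\sqrt k$. For instance, if $\psi$ is close to $\ln(y\vee1)$, then $\hat\Sigma(y\psi')/\hat\Sigma(\psi)$ reproduces a smoothed version of the Goldie--Smith ratio estimator \cite{GS} computed from $X_1,\dots,X_n$.

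The last theorem describes how the heavy tail disappears. Let $P_F^S$ denote the distribution of $(S_1,\dots,S_N)$.

\begin{theorem}\label{light}
Let $F\in\cH$ dominate a positive multiple of Lebesgue measure on some interval, and suppose that $k_F\to k\in[0,\infty)$. Then
\[
\inf_G\,\liminf_{n\to\infty}\tv(P_F^S,P_G^S)=\inf_G\,\limsup_{n\to\infty}\tv(P_F^S,P_G^S)=1-e^{-k},
\]
where $G$ runs over the distributions with bounded support.
\end{theorem}

Some condition on $F$ is needed here: if $F$ is concentrated on rationally independent points, a sum determines its terms up to order.

For $m\asymp n^\gamma$ and $\alpha=\alpha_F$ the results give three phases.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
$\gamma<\frac2{\alpha(1+2b)}$ & accuracy $n^{-r}$, with the same risk as for individual observations\\
$\frac2{\alpha(1+2b)}\le\gamma<\frac2\alpha$ & accuracy $n^{-1/2}(m\ln m)^{\alpha/4}$, with the risk of a normal mean\\
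$\gamma\ge\frac2\alpha$ & no test separates $F$ from a suitable bounded distribution\\
\hline
\end{tabular}
\end{center}

Unlike the bounds in \cite{No}, our results are asymptotic and require a compact $\Theta$. We take $b$ and $A$ as known. We do not treat $\alpha_F\le2$, nor the exact risk in the window $1\ll k_F=O(\ln^2n)$, and we have no closed form for $R_\lambda$ when $\lambda>0$.

\section{Proofs}

The proofs use three lemmas, which are placed at the end of the section and do not depend on the theorems. Lemma \ref{hide} shows that the sums conceal the distribution below $T_F$. Lemma \ref{jump} describes the sums above $T_F$. Lemma \ref{grid} reduces model (\ref{gauss}) to finitely many statistics and finitely many alternatives.

The letter $C$ denotes constants that do not depend on $n$. We write $d_H^2=\frac12\int(\sqrt{f_0}-\sqrt{f_1})^2$ for the squared Hellinger distance. It is jointly convex, subadditive over products and not increased by convolution, and $d_H^2\le\tv\le\sqrt2\,d_H$. We begin with three preliminaries.

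\emph{Continuity of $R$.} The risk $R(\Lambda,B,s)$ is non-decreasing in $B$ and $s$. Multiplying $V$ by $a$ shows that $R(\Lambda,aB,as)$ equals $R(\Lambda,B,s)$ computed for the loss $\ell(a\,\cdot)$. Passing to $V(au)/a$ shows that $R(\Lambda,B,s)=R(\Lambda/a,a^bB,a^{-1/2}s)$. Since $\sup_x|\ell(ax)-\ell(x)|\to0$ as $a\to1$, it follows that
\begin{equation}\label{cont}
R(a_1\Lambda,a_2B,a_3s)\to R(\Lambda,B,s)\qquad(a_1,a_2,a_3\to1).
\end{equation}

\emph{Local coordinates.} Let $\tilde\alpha,\tilde c$ be reference values bounded away from $0$ and $\infty$, and let $I\to\infty$, $I=O(n^{2r})$. Put
\[
\omega=I^{-1/2},\qquad U(x)=(n/I)\,\tilde c\,x^{-\tilde\alpha}.
\]
The local coordinates $(t,\eta)$ of $G\in\cH$ are defined by
\begin{equation}\label{coord}
(n/I)\,c_Gx^{-\alpha_G}=e^{\omega\eta}\,U(x)^{1+\omega t}\qquad(x>0).
\end{equation}
Suppose that they are bounded and that $I_G\asymp I$. By (\ref{class}), $c_Gx_G^{-\alpha_G}=q_n(1+O(q_n^b))$, and $q_n^b=O(\omega)$. With $\tilde x=(\tilde c/q_n)^{1/\tilde\alpha}$, relation (\ref{coord}) gives
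\[
\frac{\alpha_G}{\tilde\alpha}-1=\omega t,\qquad
\ln\frac{c_G}{\tilde c}=\omega t\ln\frac nI+O(\omega),\qquad
\alpha_G\ln\frac{x_G}{\tilde x}=\omega t\ln\frac{nq_n}I+O(\omega).
\]
Given an estimator, define $\hat t$ by the appropriate expression in (\ref{errors}) with $I,\tilde\alpha,\tilde c,\tilde x$ in place of $I_F,\alpha_F,c_F,x_F$. This correspondence is one-to-one, and
\begin{equation}\label{transfer}
\Delta_G=(I_G/I)^{1/2}(1+o(1))\,(\hat t-t+o(1))
\end{equation}
with non-random $o(1)$ terms. All three problems thus reduce to estimating $t$.

\emph{Simple triples.} We call $(t,\eta,\rho)$ \emph{simple} if $\rho$ is locally absolutely continuous on $(0,\infty)$, vanishes near $0$ and obeys $|\rho'(u)|\le C(1+|\ln u|)$. If $\Lambda=\infty$, we also require that $D(u)$ be constant for large $u$.

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\tilde\alpha=\alpha=\alpha_F$, $\tilde c=c=c_F$ and $I=I_F$. Put $\Lambda=\lambda\vee1$ and $B=(\lambda\wedge1)^{b+1/2}$. Then $\omega\ln n\to0$, $k_F/I\to\Lambda$, and
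\begin{equation}\label{band}
Ac^{-b}(I/n)^b=\omega\,(I/k_F^*)^{b+1/2}=\omega\,(B+o(1)).
\end{equation}

\emph{Step 1: the centre.} Let $F_1$ be the mixture of $F$ and the Pareto distribution with tail $cx^{-\alpha}\wedge1$, the latter having a small weight $\ve_0$. For a large $x_0$ put
\[
\bar F_0(x)=\bar F_1(x)\vee cx_0^{-\alpha}\quad(x<x_0),\qquad\bar F_0(x)=cx^{-\alpha}\quad(x\ge x_0).
\]
Then $F_0$ obeys (\ref{class}) with $(1-\ve_0)A$ in place of $A$. It dominates a positive multiple of Lebesgue measure on $\mathcal I=[c^{1/\alpha},2c^{1/\alpha}]\subset(0,x_0)$. Both $\tv(F_0,F)$ and $|\sigma_{F_0}-\sigma_F|$ can be made as small as we please.

Choose $\sigma_0<\sigma_{F_0}$ close to $\sigma_F$ and put $\Lambda'=\Lambda(\sigma_F/\sigma_0)^\alpha$. By (\ref{cont}) and Lemma \ref{grid}, there are $a<1$ and a finite set $\cA$ of simple triples with $|\rho(u)|\le aBu^{1+b}$ for all $u>0$, such that the minimax risk over $\cA$, when $V$ is observed on $(0,\Lambda')$ with $s=1$, is at least $R_\lambda-\ve'$. Here $\ve'>0$ can be made arbitrarily small.

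If $\Lambda<\infty$, put $L=\sigma_0\sqrt{(\alpha-2)m\ln m}$, so that $U(L)\to\Lambda'$. If $\Lambda=\infty$, replace $\Lambda'$ by a finite number beyond which all the functions $D$ from $\cA$ are constant, and define $L$ by $U(L)=\Lambda'$.

\emph{Step 2: the alternatives.} For a triple from $\cA$ put $h=D'$ and
\[
w(x)=e^{\omega h(U(x))}\quad(x>x_0),\qquad w(x)=1\quad(x\le x_0).
\]
Since $|h(u)|\le C(1+|\ln u|)$, we have $|w-1|\le C\omega\ln n$ on $(0,L]$, and
\[
|w(x)-1|\le C\omega\,(1+\ln(x/L))\,(x/L)^{C\omega}\qquad(x>L).
\]
Hence, for integers $0\le l<\alpha$,
\begin{equation}\label{mom}
\int x^l|w-1|\,dF_0\le C\omega\ln n,\qquad\int_{x>L}x^l|w-1|\,dF_0\le C\omega L^{l-\alpha}.
\end{equation}
Let $dG=w\,dF_0+\varrho\,dx$, where $\varrho$ is a polynomial on $\mathcal I$ and vanishes elsewhere. If $\Lambda<\infty$, take the polynomial of degree less than $\alpha$ for which $G$ and $F_0$ have equal moments of all integer orders $0\le l<\alpha$. By (\ref{mom}), $|\varrho|\le C\omega\ln n$. If $\Lambda=\infty$, take the constant that makes the total mass equal to $1$. In that case $w=1$ on $(0,L)$, so $|\varrho|\le C\omega I/n$. In both cases $G$ is a probability distribution for large $n$, and $\tv(G,F_0)\to0$.

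We check that $G\in\cH$. For $x\ge x_0$,
\[
(n/I)\,\bar G(x)=\int_0^{U(x)}e^{\omega h(u)}du .
\]
Let $\rho=0$ on $(0,u_0]$, and put $h_0(u)=h(u)-\rho'(u)=\eta+t+t\ln u$. The tail of $G$ is exactly Pareto where $U(x)\le u_0$, and
\[
(n/I)\,c_Gx^{-\alpha_G}=\int_0^{U(x)}e^{\omega h_0(u)}du=\frac{e^{\omega(\eta+t)}}{1+\omega t}\,U(x)^{1+\omega t}.
\]
So $G$ has local coordinates $(t,\eta+O(\omega))$. In particular $|\alpha_G-\alpha|\ln n\to0$ and $c_G\to c$.

Uniformly in $u_0\le u\le U(x_0)$ we have $e^{\omega h}-e^{\omega h_0}=\omega\rho'\,(1+o(1))$. Also $\int_0^u|\rho'|\le Cu^{1+b}$. Therefore, uniformly over $x\ge x_0$ with $U(x)\ge u_0$,
\[
(n/I)\,|\bar G(x)-c_Gx^{-\alpha_G}|\le\omega\,(aB+o(1))\,U(x)^{1+b}.
\]
By (\ref{band}), condition (\ref{class}) allows the left-hand side to be as large as $\omega(B+o(1))U(x)^{1+b}$ on this range. This proves (\ref{class}) for $x\ge x_0$ if $B>0$. If $B=0$, then $\rho=0$ and the left-hand side vanishes. For $x<x_0$, (\ref{class}) follows from $\tv(G,F_0)\to0$ and the factor $1-\ve_0$; on the shrinking interval between $c_G^{1/\alpha_G}$ and $c^{1/\alpha}$ one also uses the monotonicity of $\bar G$. Thus $G\in\cH_n(F,\ve)$ for large $n$.

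\emph{Step 3: reduction to the exceedances.} Let $\Lambda<\infty$. Then $k_F=O(n^{2r})$, so $n\le m^C$. Let $P_0$ and $P_1$ be the distributions $F_0$ and $G$ conditioned on $(0,L]$. Take for $Q$ the distribution $F_0$ conditioned on a long fixed interval, and take $\pi$ slightly less than the mass of that interval. By (\ref{mom}) and the matching of moments, Lemma \ref{hide} applies with $\delta=C\omega\ln n$. Note that
\[
N\delta^2m^{1-\alpha/2}\le C(\ln n)^{2+\alpha/2}\,k_F/I\le C(\ln n)^{2+\alpha/2}.
\]
Consequently
\begin{equation}\label{small}
N\max_{m-\sqrt m\le m'\le m}d_H^2(P_0^{*m'},P_1^{*m'})\to0 .
\end{equation}

Given the censored sample $(X_i\ind\{X_i>L\})_{i\le n}$, replace its zeros by independent draws from $P_0$ and form the block sums. This operation does not depend on $G$. Under $G$ the true missing values are conditionally independent with distribution $P_1$. The probability that some block has more than $\sqrt m$ exceedances is at most $N(Cm^{1-\alpha/2})^{\sqrt m}\to0$. By (\ref{small}), the distribution of the simulated sums is within $o(1)$ of $P_G^S$ in total variation.

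It therefore suffices to bound the risk of estimators based on the censored sample. If $\Lambda=\infty$, we instead allow estimators to use all of $X_1,\dots,X_n$.

\emph{Step 4: the limit.} In either case, a single observation has likelihood ratio $1+\chi$ with respect to $F_0$, where $\E_{F_0}\chi=0$, $\chi=w-1$ on $\{X>L\}$, and $|\chi|\le C\omega I/n$ elsewhere. Under $F_0$ the variable $U(X)$ has density $I/n$ on $(0,U(x_0))$. Hence, for any two triples from $\cA$,
\[
n\E_{F_0}\chi_1\chi_2\to\int_0^{\Lambda'}h_1h_2\,du,\qquad n\E_{F_0}|\chi_1|^3=O(\omega).
\]
By Lyapunov's theorem and the expansion of $\ln(1+\chi)$, the log-likelihood ratios converge jointly to $\int_0^{\Lambda'}h\,dW-\frac12\int_0^{\Lambda'}h^2du$. So the experiments indexed by $\cA$ converge to (\ref{gauss}) on $(0,\Lambda')$.

We may confine $\hat t$ to a compact interval. By Le Cam's representation theorem \cite[Theorem 9.3]{vdV}, every subsequential limit of its distributions is that of a randomised estimator in the limit experiment. Hence $\liminf_n\max_{\cA}\E\ell(\hat t-t)\ge R_\lambda-\ve'$. The limit points of $I_G/I$ lie between $1$ and $(\sigma_F/\sigma_{F_0})^\alpha$, which is as close to $1$ as we please. The theorem follows from (\ref{transfer}).
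\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We use Theorem \ref{recover}, which is proved below. By a diagonal argument, it suffices to construct for each small $\ve>0$ estimators whose asymptotic maximal risk exceeds $R_\lambda$ by an amount that vanishes with $\ve$. We argue along an arbitrary sequence $F=F_n\in\cH_n$. Define $\Lambda$ and $B$ as in the previous proof. Note that $k_F\to\infty$ implies $N\to\infty$. Split the sums into two groups of size $N_1=\lfloor\ve N\rfloor$ and a main group, which covers $n'=(N-2N_1)m$ summands.

\emph{Step 1: preliminary estimators.} Let $m\tilde\sigma^2$ be the sample variance of the first group. By Rosenthal's inequality the variables $(S_1-m\mu_F)^2/m$ are uniformly integrable, so $\tilde\sigma/\sigma_F\to1$ in probability.

Let $S^*$ be the largest sum of the first group minus the average of that group. Since $k_F\to\infty$, Lemma \ref{jump} applies to the threshold $xn^{1/\alpha_F}$ for each fixed $x>0$. It shows that $\ln(S^*/n^{1/\alpha_F})=O_P(1)$. Put
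\[
T_0=\max\Bigl\{2\sup_{G\in\cH}T_G,\ (S^*)^{1-2r}\Bigr\}.
\]
Then $\ln(nT_0^{-\alpha_F}/I_F)=O_P(1)$.

Conditionally on the first group, apply (\ref{pilot}) to the second group with threshold $T_0$. Set $\tilde\alpha=\hat\alpha$ and $\tilde c=\hat\kappa T_0^{\hat\alpha}/(N_1m)$. Both $\tilde\alpha-\alpha_F$ and $\tilde cT_0^{-\tilde\alpha}/(c_FT_0^{-\alpha_F})-1$ are $O_P(I_F^{-1/2})$. Compute $I$ from (\ref{TF}) and (\ref{info}) using $\tilde\alpha,\tilde c,\tilde\sigma$. Since $\ln n=o(\sqrt{I_F})$, we have $\tilde c/c_F\to1$ and $I/I_F\to1$ in probability. Putting $x=T_0$ in (\ref{coord}) shows that the local coordinates of $F$ are $O_P(1)$.

This holds along every sequence in $\cH_n$. Hence there is $M$, the same for all $F\in\cH_n$, such that for large $n$, with probability at least $1-\ve$,
\[
|t|\le M,\qquad|\eta|\le M,\qquad I/I_F=1+o(1).
\]
We now condition on preliminary values with these properties.

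\emph{Step 2: the main group.} Apply Lemma \ref{grid} with $s=(1-2\ve)^{-1/2}$. Choose a finite $\Lambda'<\Lambda$ beyond the supports of the functions $\phi_j$, and define $T$ by $U(T)=\Lambda'$. Then $nc_FT^{-\alpha_F}\sim\Lambda'I_F$, while $k_F/I_F\to\Lambda$. So $T$ meets the conditions of Theorem \ref{recover}. Put
\[
\psi^{(j)}(y)=\int\phi_j(u)\,\ind\{\Lambda'y^{-\tilde\alpha}<u\}\,du\quad(y>0),\qquad\psi^{(j)}(y)=0\quad(y\le0).
\]
These are tail test functions, and $\psi^{(j)}(X/T)=\int\phi_j(u)\ind\{U(X)<u\}\,du$. From the main group form
\[
\hat v_j=\sqrt I\,\Bigl(\frac n{In'}\,\hat\Sigma(\psi^{(j)})-\int u\,\phi_j(u)\,du\Bigr).
\]

By (\ref{rec}), replacing $\hat\Sigma(\psi^{(j)})$ with $\sum_i\psi^{(j)}(X_i/T)$ changes $\hat v_j$ by $o_P(1)$. By (\ref{class}), (\ref{coord}) and the calculation in (\ref{band}),
\[
\sqrt I\,\bigl((n/I)\,\p(U(X)<u)-u\bigr)=u(\eta+t\ln u)+\rho(u)+o(1)
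\]
uniformly on compact subsets of $(0,\infty)$, where $\rho=\rho_n$ obeys $|\rho(u)|\le Bu^{1+b}$. Let $D$ correspond to this triple. By the central limit theorem, the vector $(\hat v_j-\int\phi_jD)_j$ converges weakly to $(s\int\phi_jW)_j$. After independent normal variables $\delta\zeta_j$ are added, the convergence holds in total variation.

Apply the kernel of Lemma \ref{grid} to $(\hat v_j+\delta\zeta_j)_j$. The distribution of the result is within $\ve+o(1)$ of that of $V$ under a triple from $\cA$ whose first coordinate is within $\ve$ of $t$. Now apply an estimator whose risk over $\cA$ is at most $R(\Lambda,(1+\ve)B,s)+\ve$. The theorem follows from (\ref{cont}), (\ref{transfer}) and the uniform continuity of $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{free}]
For $m\ge2$ we have $k_F/k_F^*\ge C^{-1}n^{1/(1+2b)}(m\ln m)^{-\alpha_+/2}$. So (\ref{regime}) holds uniformly over $\cH$ with $\lambda=\infty$, and $\sqrt{I_F}=A^{-r/b}c_F^rn^r$ for large $n$. It remains to apply Theorems \ref{lower} and \ref{upper}.
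\end{proof}

\begin{proof}[Proof of Theorem \ref{recover}]
We drop the subscript $F$. Put
\[
\tau=mT^{-\alpha}=k/N,\quad\beta=\sqrt m/T,\quad Y=(X-\mu)/T,\quad Z_j=(S_j-m\mu)/T,\quad\hat Z_j=(S_j-\bar S)/T,
\]
where $X\sim F$ is independent of the sample. The condition $k=O(n^{2r})$ means that $T^{-b\alpha}=O(k^{-1/2})$. In particular $T\to\infty$, so Lemma \ref{jump} applies and $\beta,\tau\to0$. Let $\ve_1$ be as in that lemma. Since $\hat Z_j-Z_j=O_P(\beta)$ does not depend on $j$, and $1/N=\tau/k$, we get $\hat\tau=O_P(\tau)$.

Write $\|h\|=\max_{1\le l\le p}\sup|h^{(l)}|$ and $\Pi h=n\int h(x/T)\,dF(x)$. For a test function $\psi$, the function $g(y)=\psi(y)/y$ and each of its derivatives are $O(1/(1+|y|))$.

\emph{Step 1: approximation of $\Pi$.} Let $\theta$ have coordinates $\alpha$, $\kappa=ck$ and $d_l=\Pi e_l$. By (\ref{class}), $|\bar F(x)-cx^{-\alpha}|\le Cx^{-\alpha(1+b)}$ for all $x>0$. By Taylor's formula, $|(h^\circ)'(y)|\le C\|h\|(y^{p-1}\wedge1)$ for $y>0$. Integrating by parts and using $p>\alpha_+(1+b)$, we obtain
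\begin{equation}\label{approx}
|\Pi h-\Pi_\theta h|=\Bigl|\int_0^\infty(h^\circ)'(y)\bigl(n\bar F(Ty)-\kappa y^{-\alpha}\bigr)dy\Bigr|
\le CkT^{-b\alpha}\|h\|\le C\sqrt k\,\|h\|.
\end{equation}

\emph{Step 2: $K$ is close to the identity.} Rewrite (\ref{K}) as
\[
K\psi(y)=\frac1N\sum_j\Bigl[\psi(y+\hat Z_j)-\Bigl(\hat Z_j+\frac{S_j}{mT}\Bigr)g(y+\hat Z_j)\Bigr].
\]
For every test function this gives
\begin{equation}\label{near}
\|K\psi-\psi\|\le\frac CN\sum_j\Bigl(|\hat Z_j|+\frac{S_j}{mT}\Bigr)=O_P(\beta).
\end{equation}
For a tail test function, only the terms with $\hat Z_j>1$ contribute to the derivatives at $0$. Since $|\hat Z_j+S_j/(mT)|\le2|\hat Z_j|+\bar S/(mT)$, the decay of $g$ and its derivatives yields
\begin{equation}\label{zero}
\max_{1\le l<p}|(K\psi)^{(l)}(0)|\le C\bigl(1+\bar S/(mT)\bigr)\hat\tau=O_P(1)\,\hat\tau .
\end{equation}

\emph{Step 3: the noise in the estimating equations.} We claim that
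\begin{align}
\Pi K\psi&=O_P(\sqrt N)&&\text{for a test function},\label{n1}\\
-\Pi K\psi&=\sum_{i=1}^n\psi(X_i/T)-\Pi\psi+o_P(\sqrt k)&&\text{for a tail test function}.\label{n2}
\end{align}
For $f\in\{g,g'\}$ and $|u|\le\ve_1/2$ put
\[
\xi_f(z,u)=\E\,(z-mY)f(Y+z+u),\qquad\Xi(u)=\sum_j\xi_g(Z_j,u).
\]
Then $-\Pi K\psi=\Xi(\hat u)$, where $\hat u=(\mu+m\mu-\bar S)/T=O_P(\beta)$. Also $\Xi'(u)=\sum_j\xi_{g'}(Z_j,u)$. By (\ref{exch}), $\E\xi_f(Z_1,u)=0$ for every $u$.

Since $\E Y=0$, we have $|m\E Yf(Y+z+u)|\le Cm\E Y^2\le C\beta^2$. The decay of $f'$ gives $|z|\,|f(Y+z+u)-f(z+u)|\le C(|Y|+Y^2)$. Hence
\begin{equation}\label{xi1}
|\xi_f(z,u)-zf(z+u)|\le C\beta\qquad(z\in\R),
\end{equation}
and $\xi_f$ is bounded.

Now let $\psi$ be a tail test function and $z\le1-\ve_1$. Then $f(Y+z+u)\ne0$ forces $Y>\ve_1/2$ and $|z|\le1+Y$. So
\begin{equation}\label{xi2}
|\xi_f(z,u)|\le Cm\E Y\ind\{Y>\ve_1/2\}\le C\tau\qquad(z\le1-\ve_1).
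\end{equation}
By Lemma \ref{jump}, $\E\xi_f(Z_1,u)^2\le C\tau$ in this case.

We have $\sup_{|u|\le\sqrt\beta}|\Xi(u)-\Xi(0)|\le\int_{-\sqrt\beta}^{\sqrt\beta}|\Xi'(u)|\,du$. The expectation of the right-hand side is $O(\sqrt{\beta N})$ in general and $O(\sqrt{\beta k})$ for a tail test function. So $\Xi(\hat u)$ may be replaced by $\Xi(0)$, and (\ref{n1}) follows.

For a tail test function, (\ref{xi1}), (\ref{xi2}) and Lemma \ref{jump} give $\E(\xi_g(Z_1,0)-\psi(Z_1))^2\le C(\beta^2\tau+\tau^2)=o(\tau)$. By the last assertion of Lemma \ref{jump}, the difference between $\Xi(0)$ and $\sum_i\psi(X_i/T)-\Pi\psi$ is a sum of $N$ independent centred terms, each of variance $o(\tau)$. This proves (\ref{n2}).

The right-hand side of (\ref{n2}) is $O_P(\sqrt k)$, and $\hat\tau N=O_P(k)$. In view of (\ref{approx}) and (\ref{near}), it follows that $\Gamma(\theta)=O_P(\sqrt k)$.

\emph{Step 4: conclusion.} Put $\Pi^*=\Pi_{\hat\theta}-\Pi_\theta$ and
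\[
\mathcal D=k|\hat\alpha-\alpha|+|\hat\kappa-\kappa|+\hat\tau^{1/2}\sum_l|\hat d_l-d_l| .
\]
Directly from the definition of $\Pi_\theta$,
\[
|\Pi^*h|\le\mathcal D\Bigl(\hat\tau^{-1/2}\max_{1\le l<p}|h^{(l)}(0)|+C\|h\|\Bigr).
\]
By (\ref{near}) and (\ref{zero}), for every tail test function $\psi$ and every $l$,
\begin{equation}\label{contr}
|\Pi^*(K\psi-\psi)|=o_P(1)\,\mathcal D,\qquad\hat\tau^{1/2}|\Pi^*(Ke_l-e_l)|=o_P(1)\,\mathcal D .
\end{equation}

Let $j(\alpha)=\int_0^\infty\psi_1(y)\alpha y^{-\alpha-1}dy$, a smooth positive function. Then
\[
\Pi^*e_l=\hat d_l-d_l,\quad
\Pi^*\psi_1=\hat\kappa j(\hat\alpha)-\kappa j(\alpha),\quad
\Pi^*(\psi_2-2^{-\hat\alpha}\psi_1)=\kappa j(\alpha)(2^{-\hat\alpha}-2^{-\alpha}).
\]
The third identity bounds $k|\hat\alpha-\alpha|$, and the second then bounds $|\hat\kappa-\kappa|$. Using (\ref{contr}), we get
\[
\mathcal D\le C\Bigl(\sum_i|\Pi^*\psi_i|+\hat\tau^{1/2}\sum_l|\Pi^*e_l|\Bigr)\le C\bigl(\Gamma(\hat\theta)+\Gamma(\theta)\bigr)+o_P(1)\,\mathcal D .
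\]
As $\Gamma(\hat\theta)\le\Gamma(\theta)+1$, we conclude that $\mathcal D=O_P(\sqrt k)$. This proves (\ref{pilot}). Finally, (\ref{approx}), (\ref{near}) and (\ref{contr}) give $\hat\Sigma(\psi)=\Pi\psi-\Pi K\psi+o_P(\sqrt k)$, and (\ref{rec}) follows from (\ref{n2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{light}]
We drop the subscript from $\alpha_F,\mu_F,\sigma_F$. Since $k_F$ is bounded, $m\to\infty$ and $Nm^{1-\alpha/2}=O((\ln m)^{\alpha/2})$.

Fix $\sigma_0<\sigma$ and put $L=\sigma_0\sqrt{(\alpha-2)m\ln m}$. Restrict $F$ to $(0,x_0]$. On the interval from the hypothesis, add a polynomial density of degree less than $\alpha$ that restores the moments of integer orders $0\le l<\alpha$. Call the result $G$. The polynomial tends to $0$ as $x_0\to\infty$. So for a large fixed $x_0$, $G$ is a probability distribution with bounded support, and Lemma \ref{hide} applies with $\delta=1$ to
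\[
P_0=F(\,\cdot\mid X\le L),\qquad P_1=G,\qquad Q=F(\,\cdot\mid X\le x_0).
\]
It gives $Nd_H^2(P_0^{*m},G^{*m})\to0$. Hence
\[
\tv(P_F^S,P_G^S)\le\p_F\Bigl(\max_{i\le n}X_i>L\Bigr)+o(1)\to1-\exp\bigl(-k(\sigma/\sigma_0)^\alpha\bigr).
\]
Letting $\sigma_0\uparrow\sigma$ gives the upper bound.

For the lower bound let $k>0$, so that $N\to\infty$, and let $G$ have bounded support. If the mean or the variance of $G$ differs from that of $F$, then the sample mean or the sample variance of the sums shows that the distance tends to $1$.

Otherwise consider the event $\mathcal E=\{\max_j(S_j-m\mu)>(1+\ve)T_F\}$. By Bernstein's inequality,
\[
\p_G(\mathcal E)\le Nm^{(1-\alpha/2)(1+\ve)^2+o(1)}\to0 .
\]
Under $F$, some $X_i-\mu$ exceeds $(1+2\ve)T_F$ with probability tending to $1-\exp(-k(1+2\ve)^{-\alpha})$. By Chebyshev's inequality, the probability that the other centred terms in the block of some such $X_i$ add up to less than $-\ve T_F$ is at most $Ck_Fm/T_F^2\to0$. Hence $\liminf\p_F(\mathcal E)\ge1-\exp(-k(1+2\ve)^{-\alpha})$. It remains to let $\ve\downarrow0$.
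\end{proof}

We now turn to the lemmas. In the first one, the essential point is the gain $m^{-\gamma}$, which is available for every $\sigma_0$ below the stated limit.

\begin{lemma}\label{hide}
Fix $\alpha>2$, $C_0>0$, $\pi\in(0,1]$, and a distribution $Q$ with bounded support and a non-zero absolutely continuous component. Let $0<\sigma_0^2<\pi\Var Q$ and $L=\sigma_0\sqrt{(\alpha-2)m\ln m}$. Suppose that $\delta\in(0,1]$ and that distributions $P_0,P_1$ on $[0,L]$ obey
\begin{gather*}
P_i\ge\pi Q,\qquad P_i((x,\infty))\le C_0x^{-\alpha}\quad(x>0),\qquad|P_1-P_0|\le\delta(P_0+P_1),\\
\Bigl|\int x^l\,d(P_1-P_0)\Bigr|\le C_0\,\delta\,m^{(l-\alpha)/2}\quad\text{for integers }1\le l<\alpha .
\end{gather*}
Then there is $\gamma>0$ such that for every $d>0$, all $m\ge m_0$ and all $m-\sqrt m\le m'\le m$,
\[
d_H^2(P_0^{*m'},P_1^{*m'})\le\delta^2m^{1-\alpha/2-\gamma}+m^{-d}.
\]
The numbers $\gamma$ and $m_0$ do not depend on $P_0$, $P_1$ or $\delta$.
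\end{lemma}

\begin{proof}
Choose $\pi''<\pi'<\pi$ and $\sigma_0<\sigma_1<\sigma_2$ with $\sigma_2^2<\pi''\Var Q$. Put $v=\sigma_2^2m$, $m_1=\lceil\pi''m\rceil$ and $\tau=m^{1-\alpha/2}$. Let $\varphi_v$ be the density of $N(0,v)$.

\emph{Step 1: a Gaussian factor.} We use the Edgeworth expansion in variation norm \cite[Theorem 19.5]{BR}. For a distribution with a non-zero absolutely continuous component and a finite moment of integer order $j\ge3$, it states that the standardised $m_1$-fold convolution is within $o(m_1^{-(j-2)/2})$ of its Edgeworth expansion with $j-2$ correction terms. Taking $j$ large, we find that the standardised $Q^{*m_1}$ is within $o(m^{-d})$ of a signed density
\[
\varphi_1+\sum_{i=3}^{i_0}a_i\varphi_1^{(i)}=\varphi_\vartheta*\Bigl(\varphi_{1-\vartheta}+\sum_{i=3}^{i_0}a_i\varphi_{1-\vartheta}^{(i)}\Bigr),\qquad a_i=O(m^{-1/2}).
\]
Here $i_0$ is fixed, and we take $\vartheta=v/(m_1\Var Q)$, which is bounded away from $1$. The second factor has integral $1$ and is positive for $|x|\le m^{1/(4i_0)}$ when $m$ is large. Its negative part therefore has mass smaller than any power of $m$. Hence $Q^{*m_1}$ is within $o(m^{-d})$ of the convolution of $\varphi_v$ with a probability distribution.

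Write $P_i=\pi'Q+(1-\pi')H_i$. Then $(1-\pi'/\pi)P_i\le H_i\le P_i/(1-\pi')$. So $H_0,H_1$ obey the last three hypotheses up to constant factors. Among $m'$ summands, at least $m_1$ are drawn from $Q$, except with exponentially small probability. By convexity of $d_H^2$ and the Gaussian factor just found, it suffices to prove that for some $\gamma>0$
\begin{equation}\label{goal}
d_H^2(\varphi_v*H_0^{*J},\varphi_v*H_1^{*J})\le C\delta^2\tau m^{-2\gamma}\qquad(1\le J\le m).
\end{equation}

\emph{Step 2: a path.} Put $\nu=H_1-H_0$, $H_t=H_0+t\nu$ and $f_t=\varphi_v*H_t^{*J}$. Define the seminorm
\[
\mathcal N_t(u)=\Bigl(\int\bigl(J\,u*H_t^{*(J-1)}\bigr)^2\big/f_t\Bigr)^{1/2}.
\]
Differentiating $\sqrt{f_t}$ in $t$ gives $d_H(f_0,f_1)\le\int_0^1\mathcal N_t(\varphi_v*\nu)\,dt$.

Let $\nu'$ and $\nu''$ be the restrictions of $\nu$ to $[0,\sqrt m]$ and $(\sqrt m,L]$. Put $L_1=\sigma_1\sqrt{(\alpha-2)m\ln m}$. Then $\varphi_v*\nu=u_1+u_2+u_3$, where
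\[
u_1=\varphi_v*\nu',\qquad u_2=(\varphi_v*\nu'')\ind_{[-L_1,L_1]},\qquad u_3=\varphi_v*\nu''-u_2 .
\]
The mean $\mu_t$ and the variance of $H_t$ are bounded. By Jensen's inequality, $\varphi_v*H_t(x)\ge\varphi_v(x-\mu_t)/2$ for large $m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\mathcal N_t(u)^2\le J^2\int\frac{u^2}{\varphi_v*H_t}\le2m^2\int\frac{u(x)^2}{\varphi_v(x-\mu_t)}\,dx .
\end{equation}

\emph{Step 3: the three terms.} For integers $0\le l<\alpha$ we have $\int x^l\,d|\nu''|\le C\delta m^{(l-\alpha)/2}$. With the moment hypothesis this gives
\[
\Bigl|\int(x-\mu_t)^l\,d\nu'\Bigr|\le C\delta\,m^{(l-\alpha)/2}\ln m .
\]
The same bound holds for all $l\ge\alpha$, with $C$ independent of $l$, because $|x-\mu_t|\le\sqrt m$ on $[0,\sqrt m]$ and $\int|x-\mu_t|^\alpha d|\nu'|\le C\delta\ln m$. We use the identity $\int\varphi_v(z-x)\varphi_v(z-y)/\varphi_v(z)\,dz=e^{xy/v}$, as is usual in moment matching arguments (cf.\ \cite{CL}). By (\ref{cs}),
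\[
\mathcal N_t(u_1)^2\le2m^2\sum_{l\ge0}\frac{\bigl(\int(x-\mu_t)^l\,d\nu'\bigr)^2}{l!\,v^l}\le C\delta^2\tau^2\ln^2m .
\]

Next, $|u_2|\le C\delta m^{-\alpha/2}v^{-1/2}$, and $\varphi_v(x-\mu_t)\ge C^{-1}v^{-1/2}\tau^{\sigma_1^2/\sigma_2^2}$ for $|x|\le L_1$. By (\ref{cs}),
\[
\mathcal N_t(u_2)^2\le C\delta^2\tau^{2-\sigma_1^2/\sigma_2^2}\sqrt{\ln m}.
\]

For $u_3$, inequality (\ref{cs}) is too crude. Let $X_1,\dots,X_J\sim H_t$ and $\zeta\sim N(0,v)$ be independent. Put $h=d\nu''/dH_t$, so that $|h|\le C\delta/(t\wedge(1-t))$. By symmetry,
\[
\frac{J\,u_3*H_t^{*(J-1)}(x)}{f_t(x)}=\E\Bigl(\sum_{i=1}^Jh(X_i)\ind\{|X_i+\zeta|>L_1\}\ \Big|\ \zeta+\sum_{i=1}^JX_i=x\Bigr).
\]
Since $0\le X_i\le L$, each indicator is at most $\ind\{|\zeta|>L_1-L\}$, which is independent of $X_1,\dots,X_J$. Also $J\E|h(X_1)|\le C\delta\tau$. Therefore
\[
\mathcal N_t(u_3)^2\le\p(|\zeta|>L_1-L)\;\E\Bigl(\sum_i|h(X_i)|\Bigr)^2\le\frac{C\delta^2\,\tau^{1+(\sigma_1-\sigma_0)^2/\sigma_2^2}}{t\wedge(1-t)} .
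\]
In each of the three bounds the exponent of $\tau$ exceeds $1$, and the square root is integrable in $t$. This proves (\ref{goal}).
\end{proof}

The next lemma is a form of the principle of one large summand \cite{Na}. We include a proof because uniformity over $\cH$ is needed.

\begin{lemma}\label{jump}
Let $F\in\cH$ and $T$ depend on $n$, with $T\to\infty$ and $T\ge(1+\ve)T_F$. Put $\tau=mT^{-\alpha_F}$, $Z=(S_1-m\mu_F)/T$ and $\ve_1=(1-(1+\ve)^{-2})/4$. Then $m/T^2\to0$, $\tau\to0$, and for large $n$
\[
\tau/C\le\p(Z>1)\le\p(Z>1-\ve_1)\le C\tau,
\]
where $C$ depends only on $\cH$. If $\psi$ vanishes on $(-\infty,1]$ and is bounded and Lipschitz uniformly in $n$, then
\[
\E\Bigl(\psi(Z)-\sum_{i=1}^m\psi(X_i/T)\Bigr)^2=o(\tau).
\]
\end{lemma}

\begin{proof}
We drop the subscript from $\alpha_F,\mu_F,\sigma_F$. The quantity $z=T^2/m$ is at least $C^{-1}\ln m$, and $T\to\infty$. Hence $z\to\infty$ and $\tau\to0$. Put $a=2\ln(1/\tau)=\alpha\ln z+(\alpha-2)\ln m$. Then
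\[
a\sigma^2/z=T_F^2/T^2+o(1)\le(1+\ve)^{-2}+o(1).
\]

Let $Y_i=(X_i-\mu)/T$, and let $J$ be the number of $i\le m$ with $Y_i>1/4$. We have $m\p(Y_1>y)\le C\tau y^{-\alpha}$ for $y>0$, and $\E Y_1\ind\{Y_1\le1/4\}\le0$. Use the inequality $e^x\le1+x+x^2e^{x\vee0}/2$ and split the expectation at $Y_1=a^{-2}$. This gives
\[
m\ln\E e^{aY_1}\ind\{Y_1\le1/4\}\le\frac{a^2}2\Bigl(e^{1/a}\frac{\sigma^2}z+Ce^{a/4}\tau a^{2(\alpha-2)}\Bigr)\le\frac a2\bigl((1+\ve)^{-2}+o(1)\bigr).
\]
By Markov's inequality,
\begin{equation}\label{nojump}
\p(J=0,\ Z>1-\ve_1)\le\tau^{2(1-\ve_1)-(1+\ve)^{-2}+o(1)}=\tau^{1+2\ve_1+o(1)}.
\end{equation}
As $\p(J\ge1)\le C\tau$, the upper bound follows. For the lower bound, consider the $m$ disjoint events on which $Y_i>2$, while the other terms are at most $1/4$ and add up to more than $-1$. Each has probability $(1+o(1))\p(Y_1>2)$.

For the last assertion, split the expectation according to $J$. By (\ref{nojump}), the event $J=0$ contributes $o(\tau)$. The event $J\ge2$ contributes at most $C\E J(J-1)\le C\tau^2$. By the Lipschitz condition, the event $J=1$ contributes at most
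\[
Cm\,\p(Y_1>1/4)\,\E(Y_2+\dots+Y_m-\mu/T)^2\le C\tau/z=o(\tau).\qedhere
\]
\end{proof}

\begin{lemma}\label{grid}
Consider model (\ref{gauss}), with $B>0$ if $\Lambda=\infty$, and let $M,\ve>0$. There exist smooth probability densities $\phi_1,\dots,\phi_J$ with compact supports in $(0,\Lambda)$, a number $\delta>0$, a Markov kernel, and a finite set $\cA$ of simple triples obeying $|\rho(u)|\le(1+\ve)Bu^{1+b}$ for all $u>0$, with the following property.

Let $(t,\eta,\rho)$ be any triple of the model with $|t|,|\eta|\le M$, and let $\zeta_j$ be independent standard normal variables. Then the kernel transforms the vector $(\int\phi_jV+\delta\zeta_j)_{j\le J}$ into a process whose distribution is within $\ve$, in total variation, of that of $V$ under a triple from $\cA$. The first coordinate of that triple is within $\ve$ of $t$.
\end{lemma}

In particular, every estimator for $\cA$ yields an estimator for the model with $|t|,|\eta|\le M$, whose maximal risk is larger by at most $\ve+\sup_{|x-y|\le\ve}|\ell(x)-\ell(y)|$. This is the form used in the proof of Theorem \ref{lower}.

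\begin{proof}
Take nodes $u_j=u_J(1+\gamma)^{j-J}$, $0\le j\le J$, with $u_J<\Lambda$. Let $\phi_j$ be concentrated near $u_j$ and vanish beyond $(1+\gamma)u_j$.

Given a triple, let $\rho^*$ vanish on $(0,u_0]$, equal $\int\phi_j\rho$ at $u_j$ for $1\le j\le J$, and be linear between the nodes. Put $D^*(u)=u(\eta+t\ln u)+\rho^*(u)$. Beyond $u_J$, keep $\rho^*$ constant if $\Lambda<\infty$, and keep $D^*$ constant if $\Lambda=\infty$. The triple $(t,\eta,\rho^*)$ is simple. Let $\bar D$ be the polygonal function through the origin and the points $(u_j,D^*(u_j))$, $1\le j\le J$, constant beyond $u_J$.

We choose the parameters in turn so that $\int_0^\Lambda((D^*-\bar D)')^2$ is uniformly small.
\begin{enumerate}
\item If $\Lambda<\infty$, take $u_J$ so close to $\Lambda$ that the integral over $(u_J,\Lambda)$ is small. If $\Lambda=\infty$, this integral is zero. In that case take $u_J\ge1$ so large that $2Mu(1+\ln u)\le\ve Bu^{1+b}/2$ for $u\ge u_J$.
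\item The integral over $(u_1,u_J)$ is at most $M^2\gamma^2u_J$. Take $\gamma$ so small that this is small and that $(1+\gamma)^{2+2b}\le1+\ve/2$. Then $|\rho^*(u)|\le(1+\ve)Bu^{1+b}$ for all $u>0$.
\item The integral over $(0,u_1)$ is $O(u_1\ln^2u_1+u_1^{1+2b}/\gamma)$. Take $J$ so large that this is small.
\end{enumerate}
By the Cameron--Martin formula, the distributions of $D^*+sW$ and $\bar D+sW$ are then within $\ve/3$.

The vector $(\int\phi_jV+\delta\zeta_j)_j$ is Gaussian. As $\delta\to0$ and the supports of the $\phi_j$ shrink, the difference between its mean and $(D^*(u_j))_j$ tends to $0$ uniformly over the triples. Its covariance matrix tends to the non-singular matrix $s^2(u_i\wedge u_j)$. So its distribution can be brought within $\ve/3$ of that of $(\bar D(u_j)+sW(u_j))_j$.

Let the kernel join the origin and the given values at the nodes by Brownian bridges, and continue beyond $u_J$ by a Brownian motion, all with variance parameter $s^2$. It transforms the last vector into a process distributed as $\bar D+sW$.

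Finally, $(D^*)'\in L^2(0,\Lambda)$ depends linearly on the bounded vector $(t,\eta,\rho^*(u_1),\dots,\rho^*(u_J))$. A sufficiently fine finite net of these vectors gives $\cA$, at the cost of another $\ve/3$.
\end{proof}

\end{document}
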